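# A Short Convergence Proof for Kronecker-factored Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker-factored quasi-Newton methods make curvature information affordable in deep learning. Ren, Bahamou and Goldfarb (2021) proved that a variant of their method K-BFGS(L), with step sizes proportional to $k^{-\beta}$, drives the average expected squared gradient norm to zero at the rate $O(K^{\beta-1})$. Their proof combines four lemmas with a theorem of Wang et al. (2017). Here we give a self-contained proof with one lemma. Every damped curvature pair is an exact secant pair of an explicit, well-conditioned matrix, whose inverse is a fixed point of the BFGS update. A single identity then bounds the L-BFGS matrix from both sides. The algorithm, assumptions and step-size rule are unchanged, and the second term of the original estimate turns out to be unnecessary.

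## 1 Introduction

Stochastic gradient methods for training neural networks can be accelerated by preconditioning, provided that the preconditioner is cheap to store and apply. KFAC (Martens & Grosse, 2015; Grosse & Martens, 2016) achieves this with one Kronecker product per layer. Goldfarb et al. (2020) used quasi-Newton updates to maintain the Kronecker factors of fully-connected layers. Ren et al. (2021) extended this approach to convolutional neural networks (CNNs), and their main convergence result (Theorem 5.8 there) is our subject.

The difficulty in results of this kind is to bound the eigenvalues of a limited-memory BFGS (L-BFGS) matrix $H$ from above and away from zero. The classical approach estimates the trace and determinant of $H^{-1}$ (Liu & Nocedal, 1989; Mokhtari & Ribeiro, 2015; Byrd et al., 2016). Its bounds depend on the dimension, as do the recent ones of Li (2026). A second approach runs separate norm recursions for $H$ and $H^{-1}$, each with its own update formula (Wang et al., 2017; Goldfarb et al., 2020; Ren et al., 2021; see also Mannel, 2024, Lemma 4.1). This is the shortest earlier route that we know. Lotfi et al. (2020) instead analyze the eigenvalues of one update of a scaled identity.

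A different tool comes from quadratic minimization. Fletcher (1970) showed that BFGS updates preserve two-sided bounds relative to the true Hessian. Rodomanov & Nesterov (2022, Lemma 2.1) gave a direct proof and used this property in their local convergence analysis. In the present setting the true Hessian cannot serve as the reference, since the loss is non-convex and the pairs are noisy moving averages.

### 1.1 Our Contributions

We observe that the double damping of Ren et al. (2021) supplies the missing reference matrix. Their Levenberg–Marquardt step makes the damped pair an exact secant pair of a scaled identity plus a rank-one term, and their Powell step bounds that term. Fletcher's property then gives both eigenvalue bounds at once. No update formula for $H^{-1}$, determinant, or norm estimate for the update is needed.

The contribution is this reduction, and its ingredients are known. Identity (7) below is a form of the computation that Rodomanov & Nesterov (2022) make for the dual (DFP) update. The two terms of our reference matrix also occur in the regularized BFGS formula of Mokhtari & Ribeiro (2014), and auxiliary secant matrices are constructed for another purpose by Cartis et al. (2025, Lemma 4.5). Our last step is the standard summation for stochastic gradient descent (Ghadimi & Lan, 2013; Bottou et al., 2018), which Wang et al. (2017) also use for a method with random output. Our proofs do not invoke any result from these papers.

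## 2 Kronecker-factored Structures in CNNs

Consider a convolutional layer with $J$ input channels, filter offsets $\Delta$ and spatial locations $\mathcal T$. Collect its weights and biases in a matrix $W$. For one data-point, its output at $t\in\mathcal T$ is
$$\mathbf h_t=W\mathbf a_t=(\mathbf a_t^\top\otimes I)\operatorname{vec}(W),$$
where $\mathbf a_t\in\mathbb R^{J|\Delta|+1}$ lists the inputs in the patch around $t$, followed by a $1$. A fully-connected layer is the case $|\mathcal T|=|\Delta|=1$.

This map is linear in $W$. Hence, wherever the loss $\ell$ of the data-point is twice differentiable, the usual chain rule gives
$$\frac{\partial \ell}{\partial\operatorname{vec}(W)}=\sum_t \mathbf a_t\otimes\frac{\partial \ell}{\partial \mathbf h_t},\qquad
\frac{\partial^2 \ell}{\partial\operatorname{vec}(W)^2}=\sum_{t,t'}\mathbf a_t\mathbf a_{t'}^\top\otimes\frac{\partial^2 \ell}{\partial \mathbf h_t\,\partial \mathbf h_{t'}}.$$
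These formulas are Theorem 2.1 of Ren et al. (2021). They motivate the method but play no part in its convergence proof.

## 3 The K-BFGS(L) Method

We restate Algorithm 3 of Ren et al. (2021). Let $\theta$ stack the vectors $\operatorname{vec}(W_l)$ of all layers $l$, let $f(\theta)$ be the training loss, and fix $\theta_1$. Iteration $k$ draws a minibatch $\xi_k$ of size $m$, computes its gradient $g_k=g(\theta_k,\xi_k)$, and sets
$$\theta_{k+1}=\theta_k-\alpha_kH_kg_k,\qquad H_k=\operatorname{diag}_l\{H_A^l\otimes H_G^l\}.\tag{1}$$
The factors are refreshed only after the step, so $\theta_k$ and $H_k$ are functions of $\xi_1,\dots,\xi_{k-1}$. The parameters are the memory size $p$, a number $\mu_1\in(0,1)$, and damping values $\lambda_A^l,\lambda_G^l>0$.

### 3.1 The Factor $H_A$

This factor is $H_A^l=(\hat A_l+\lambda_A^lI)^{-1}$. Here $\hat A_l$ is the average of $\sum_{t\in\mathcal T^l}\mathbf a_t\mathbf a_t^\top$ over the previous minibatch, or over the whole dataset when $k=1$.

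### 3.2 The Factor $H_G$

Write $\lambda=\lambda_G^l$. Each iteration produces a pair $(\mathbf s,\mathbf y)$ from moving averages of the changes in the layer's outputs and in the gradients with respect to them. For our purposes, $\mathbf s$ and $\mathbf y$ may be arbitrary vectors. The pair is damped in the manner of Powell (1978), and then of Levenberg and Marquardt:
$$\tilde{\mathbf s}=\tau\mathbf s+(1-\tau)\lambda^{-1}\mathbf y,\qquad \tilde{\mathbf y}=\mathbf y+\lambda\tilde{\mathbf s},\tag{2}$$
where
$$\tau=\begin{cases}1,&\text{if }\lambda\,\mathbf s^\top\mathbf y\ge\mu_1\|\mathbf y\|^2,\\[4pt]
\dfrac{(1-\mu_1)\|\mathbf y\|^2}{\|\mathbf y\|^2-\lambda\,\mathbf s^\top\mathbf y},&\text{otherwise.}\end{cases}$$
The factor $H_G^l$ is obtained from $\lambda^{-1}I$ by applying, for each of the at most $p$ stored pairs, the BFGS update
$$H^+=V^\top HV+\rho\,\tilde{\mathbf s}\tilde{\mathbf s}^\top,\qquad V=I-\rho\,\tilde{\mathbf y}\tilde{\mathbf s}^\top,\qquad \rho=\frac1{\tilde{\mathbf s}^\top\tilde{\mathbf y}}.\tag{3}$$
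A pair with $\tilde{\mathbf s}=0$, for which (3) is undefined, is understood to be discarded.

## 4 Convergence Results

We begin with the L-BFGS factor, which requires no assumption on the network or the loss. The proofs of the lemma and the theorem are in Appendix A.

**Lemma 4.1.** *Let $q=1+1/\mu_1$. For every layer and every iteration,*
$$q^{-p}I\preceq\lambda_G^lH_G^l\preceq q^pI.$$

The following assumptions are those of Ren et al. (2021).

**Assumption 4.2.** The function $f$ is differentiable, $f\ge f^{\rm low}>-\infty$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 4.3.** The minibatches $\xi_k$ are independent. With $\mathbb E_k$ denoting expectation over $\xi_k$ given $\xi_1,\dots,\xi_{k-1}$,
$$\mathbb E_k[g_k]=\nabla f(\theta_k),\qquad \mathbb E_k\|g_k-\nabla f(\theta_k)\|^2\le\sigma^2.$$

**Assumption 4.4.** Every input to every layer has absolute value at most $\varphi$.

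**Theorem 4.5.** *Let Assumptions 4.2–4.4 hold for the method of Section 3.*

*(i) There are constants $\underline\kappa,\bar\kappa>0$, depending only on the layer sizes, $\varphi$, $p$, $\mu_1$ and the damping values, such that $\underline\kappa I\preceq H_k\preceq\bar\kappa I$ for all $k$.*

*(ii) Take any positive constants satisfying the inequalities in (i), and let $\alpha_k=\frac{\underline\kappa}{L\bar\kappa^2}k^{-\beta}$ with $\beta\in(\frac12,1)$. Let $M_f$ be any positive number with*
$$M_f\ge f(\theta_1)+\frac{L\bar\kappa^2\sigma^2}{2}\sum_{k=1}^\infty\alpha_k^2,\tag{4}$$
*where the series converges because $2\beta>1$. Then, for every $K\ge1$,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\theta_k)\|^2\le\frac{2L(M_f-f^{\rm low})\bar\kappa^2}{\underline\kappa^2}\,K^{\beta-1}.\tag{5}$$
*In particular, for $\epsilon\in(0,1)$, the left side is below $\epsilon$ after $O(\epsilon^{-1/(1-\beta)})$ iterations.*

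Theorem 5.8 of Ren et al. (2021) asserts (5), for some positive constant $M_f$, with the additional term
$$\frac{\sigma^2}{(1-\beta)m}\left(K^{-\beta}-K^{-1}\right)$$
on the right. This term is nonnegative, so their theorem follows in full.

The term has not been removed by enlarging $M_f$. Ren et al. inherit that constant from Wang et al. (2017), whose proof produces exactly the right side of (4). In the latter paper $\sigma^2$ bounds the variance of a single sample. Under that convention, replace $\sigma^2$ by $\sigma^2/m$ in Assumption 4.3, in (4) and in our proof. Appendix B shows that part (ii) also covers the particular values of $\underline\kappa$ and $\bar\kappa$ computed by Ren et al.

Table 1 compares the two arguments.

**Table 1.** Steps of the convergence proof.

| Step | Ren et al. (2021), with Wang et al. (2017) | This paper |
|---|---|---|
| Damped pair | Two ratio inequalities (Lemma 5.1) | The matrix (6) |
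| Lower bound on $H_G$ | Update formula for $H^{-1}$ and a norm recursion (Lemmas 5.2, 5.3) | Identity (7) with $c\le1$ |
| Upper bound on $H_G$ | Estimate of the norm of $V$, a second recursion and a geometric series (Lemmas 5.2, 5.3) | Identity (7) with $c\ge1$ |
| $H_A$ and the product | Lemma 5.7 | The same bounds |
| Rate | Descent inequality, uniform bound on $\mathbb E f(\theta_k)$, summation by parts and an integral estimate | Descent inequality, summed once |

## 5 Conclusion

Double damping makes each BFGS update in this variant of K-BFGS(L) an exact update for a convex quadratic with condition number at most $1+1/\mu_1$. Each update therefore loosens the spectral bounds by at most that factor. Since the memory is finite, the convergence theorem follows from the usual descent argument.

## Appendix A: Proof of Convergence

### A.1 Proof of Lemma 4.1

Consider one update (3), and write $\lambda=\lambda_G^l$. For either value of $\tau$, (2) gives
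$$\lambda\,\tilde{\mathbf s}^\top\mathbf y=\|\mathbf y\|^2-\tau\left(\|\mathbf y\|^2-\lambda\,\mathbf s^\top\mathbf y\right)\ge\mu_1\|\mathbf y\|^2.$$
Hence the matrix
$$M=\lambda I+\frac{\mathbf y\mathbf y^\top}{\tilde{\mathbf s}^\top\mathbf y}\qquad(M=\lambda I\text{ if }\mathbf y=0)\tag{6}$$
satisfies $\lambda I\preceq M\preceq q\lambda I$ and $M\tilde{\mathbf s}=\tilde{\mathbf y}$. In particular, $\rho=1/(\tilde{\mathbf s}^\top M\tilde{\mathbf s})>0$.

Let $P=M^{-1}$, so that $P\preceq\lambda^{-1}I\preceq qP$ and $P\tilde{\mathbf y}=\tilde{\mathbf s}$. Expanding with the last equation gives $V^\top PV=P-\rho\,\tilde{\mathbf s}\tilde{\mathbf s}^\top$, which says that $P$ is a fixed point of (3). Thus, for every real $c$,
$$H^+-cP=V^\top(H-cP)V+(1-c)\,\rho\,\tilde{\mathbf s}\tilde{\mathbf s}^\top.\tag{7}$$
So the update preserves $H\succeq cP$ when $c\le1$, and it preserves $H\preceq cP$ when $c\ge1$. For every $i\ge0$, it follows that
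$$\begin{aligned}
q^{-i}I\preceq\lambda H\preceq q^iI
&\ \Longrightarrow\ q^{-i}P\preceq H\preceq q^{i+1}P\\
&\ \Longrightarrow\ q^{-i}P\preceq H^+\preceq q^{i+1}P\\
&\ \Longrightarrow\ q^{-(i+1)}I\preceq\lambda H^+\preceq q^{i+1}I.
\end{aligned}$$
The construction of $H_G^l$ starts from $\lambda H=I$ and makes at most $p$ updates. ∎

### A.2 Proof of Theorem 4.5

(i) The matrix $\hat A_l$ is positive semidefinite. By Assumption 4.4, its trace is at most $c_l=|\mathcal T^l|(J_l|\Delta|\varphi^2+1)$. Hence the eigenvalues of $H_A^l$ lie between $1/(\lambda_A^l+c_l)$ and $1/\lambda_A^l$. The eigenvalues of a Kronecker product are the products of those of its factors, so by Lemma 4.1 we may take
$$\underline\kappa=\min_l\frac{q^{-p}}{\lambda_G^l(\lambda_A^l+c_l)},\qquad \bar\kappa=\max_l\frac{q^p}{\lambda_G^l\lambda_A^l}.$$

(ii) Since $\nabla f$ is $L$-Lipschitz, (1) gives
$$f(\theta_{k+1})\le f(\theta_k)-\alpha_k\nabla f(\theta_k)^\top H_kg_k+\tfrac L2\alpha_k^2\bar\kappa^2\|g_k\|^2.$$
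Apply $\mathbb E_k$, under which $\theta_k$ and $H_k$ are fixed. By Assumption 4.3, $\mathbb E_k[g_k]=\nabla f(\theta_k)$ and $\mathbb E_k\|g_k\|^2\le\|\nabla f(\theta_k)\|^2+\sigma^2$. Using $H_k\succeq\underline\kappa I$ and $L\alpha_k\bar\kappa^2\le\underline\kappa$, we obtain
$$\mathbb E_kf(\theta_{k+1})+\tfrac12\underline\kappa\,\alpha_k\|\nabla f(\theta_k)\|^2\le f(\theta_k)+\tfrac12L\bar\kappa^2\sigma^2\alpha_k^2.$$
As $f\ge f^{\rm low}$, induction on $k$ shows that every term has finite expectation. Take expectations and sum over $k\le K$. By (4) and $\alpha_k\ge\alpha_K$,
$$\tfrac12\underline\kappa\,\alpha_K\sum_{k=1}^K\mathbb E\|\nabla f(\theta_k)\|^2\le M_f-f^{\rm low}.$$
Dividing by $\frac12\underline\kappa\,\alpha_KK=\underline\kappa^2K^{1-\beta}/(2L\bar\kappa^2)$ gives (5). The right side of (5) has the form $CK^{\beta-1}$, which is below $\epsilon$ once $K>(C/\epsilon)^{1/(1-\beta)}$. ∎

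## Appendix B: Comparison of Constants

This appendix is not used in the proof above. The statements of Ren et al. (2021) require only that $\underline\kappa$ and $\bar\kappa$ exist. Their proofs yield the same bounds on $H_A^l$ as ours, together with
$$\frac{1}{1+p(q+1)}\,I\preceq\lambda_G^lH_G^l\preceq\Big(\sum_{i=0}^p\hat\mu^i\Big)I,\qquad\hat\mu=\big(1+\sqrt{q+1}\big)^2.\tag{8}$$
The upper bound in Lemma 4.1 is smaller, since $q<\hat\mu$. For their default $\mu_1=0.2$, we have $q=6$ and $\hat\mu\approx13.3$.

The lower bound in Lemma 4.1 is weaker than that in (8) for large $p$, but one more inequality improves it. By (6),
$$\rho\|\tilde{\mathbf y}\|^2=\frac{\tilde{\mathbf s}^\top M^2\tilde{\mathbf s}}{\tilde{\mathbf s}^\top M\tilde{\mathbf s}}\le q\lambda.$$
Suppose that $H\succeq b^{-1}I$ with $b>0$. Every vector can be written as $\mathbf x=V\mathbf x+\rho(\tilde{\mathbf s}^\top\mathbf x)\tilde{\mathbf y}$, so the triangle and Cauchy–Schwarz inequalities give
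$$\|\mathbf x\|^2\le\left(b+\rho\|\tilde{\mathbf y}\|^2\right)\left(b^{-1}\|V\mathbf x\|^2+\rho(\tilde{\mathbf s}^\top\mathbf x)^2\right)\le(b+q\lambda)\,\mathbf x^\top H^+\mathbf x.$$
Starting from $b=\lambda$ and applying this at most $p$ times, we conclude with Lemma 4.1 that
$$\frac1{1+pq}\,I\preceq\lambda_G^lH_G^l\preceq q^pI.$$
For $p\ge1$, both sides improve on (8). In particular, the constants of Ren et al. satisfy the inequalities in Theorem 4.5(i), so (5) holds with exactly their step sizes.
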